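\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ii{\iota}
\def\HH{\mathrm{H}}
\def\be{\boldsymbol{e}}
\def\bh{\boldsymbol{h}}
\def\bk{\boldsymbol{k}}
\def\bx{\boldsymbol{x}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\Nul{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Short Bifurcation Analysis of the Discrete Single-curl Operator in Three-dimensional Maxwell's Equations with Pasteur Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yee's scheme turns Maxwell's equations with a Pasteur medium into a Hermitian generalized eigenvalue problem that depends on the chirality $\gamma$. Liang, Guo, Huang, Li and Lin described its eigenstructure at and beyond the critical value $\gamma_*$: regularity, Jordan blocks at infinity, collisions of complex eigenvalues, and the creation of real eigenvalues in pairs. We give a short derivation of these results. After the substitution $t=\gamma\omega$, the real eigenvalues are the intersections of the line $\omega=t/\gamma$ with curves that do not depend on $\gamma$. Collisions are tangencies, and new states are counted by the slopes of the curves at the origin. Regularity follows from a three-step elimination without case distinctions. Parts of the original statements are false if read literally. We show this and prove those parts in corrected form.
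\end{abstract}

\smallskip
{\bf Key words.} Bifurcation analysis, Maxwell's equations, Pasteur media, Eigencurves, Sign characteristic, Regular matrix pair.

\smallskip
{\bf AMS subject classifications.} Primary: 15A18, 15A22; Secondary: 65F15.

\section{Introduction}

In a Pasteur medium, a chirality parameter $\gamma>0$ couples the electric and magnetic fields. With permittivity $\varepsilon$ and unit permeability, a source-free field of frequency $\omega$ satisfies
\[
\nabla\times\boldsymbol E=\ii\omega(\boldsymbol H-\ii\gamma\boldsymbol E),\qquad
\nabla\times\boldsymbol H=-\ii\omega(\varepsilon\boldsymbol E+\ii\gamma\boldsymbol H).
\]
For a periodic arrangement of the medium and a Bloch wave vector $2\pi\bk$, Yee's scheme \cite{yee} leads to a Hermitian matrix pair $(A_\gamma,B_\gamma)$. The matrix $B_\gamma$ is positive definite exactly when $\gamma$ is below a critical value $\gamma_*$.

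Chern et al.\ \cite{chern} treated the definite range. Huang et al.\ \cite{huang19} computed beyond it and saw complex eigenvalues turn into new states of low energy. Liang et al.\ \cite{liang} proposed a theory of this behavior. Their main theorem \cite[Theorem~3.8]{liang} asserts that, for $\gamma>\gamma_*$, new positive and negative eigenvalues with Jordan blocks of odd size arise in pairs from complex conjugate eigenvalues, up to $\rank U_2$ times, where $U_2$ is an explicit matrix. Their argument uses a list of transitions between canonical blocks, an expansion of Schur complements and a discussion of collision scenarios. Regularity takes a separate appendix of cases. We know of no other proof.

In this paper, we prove the following without using any result of \cite{liang}.
\begin{enumerate}
\item[(a)] The pair is regular for every $\gamma$, under the hypothesis of \cite[Theorem~A.1]{liang} (Theorem~\ref{thm:reg}).
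\item[(b)] At $\gamma_*$ it has $2\times2$ Jordan blocks at infinity, under the hypothesis of \cite[Theorem~3.3]{liang}. Each splits into a complex conjugate pair (Theorem~\ref{thm:inf}).
\item[(c)] A nondegenerate collision of conjugate eigenvalues produces two real eigenvalues that move in opposite directions (Theorem~\ref{thm:col}).
\item[(d)] The signed numbers of positive and of negative eigenvalues increase together, exactly $\rank U_2$ times. New pairs come from complex conjugate eigenvalues, and states below the ground state appear (Theorem~\ref{thm:main}).
\end{enumerate}
Item (d) is the main theorem of \cite{liang} with corrections that cannot be avoided. Eigenvalues must be counted with their signs, and a new positive eigenvalue leaves the origin with positive rather than negative type. Also, a complex pair need not return to the real axis, so we give conditions under which all $\rank U_2$ pairs are created. Remark~\ref{rk:sign} and Section~\ref{sec:ex} justify these changes.

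Reading Jordan blocks and signs from eigencurves is classical \cite{glr,mntx}, and so is counting real eigenvalues with them \cite{bv,km,nn}. Our simplification is that a single family of curves serves for all $\gamma$. The matrix $U_2$, the test vector in Theorem~\ref{thm:inf}(b), and the idea of proving regularity with plane waves and Vandermonde matrices come from \cite{liang}.

{\bf Notation.} We write $\ii=\sqrt{-1}$, $X^{\HH}$ for the conjugate transpose of $X$, and $\Nul(X)$ for its kernel. The compression of $X$ to a subspace with orthonormal basis $V$ is $V^{\HH}XV$. References to \cite{liang} are to the arXiv version.

\section{Preliminaries}

\subsection{Discretization}

For every Bravais lattice, the discretization in \cite{huang18,liang} has the following form. Let $\Gamma\subset\mathbb Z^3$ be generated by $(n_1,0,0)$, $(m_1,n_2,0)$ and $(\widehat m_1,m_2,n_3)$, and let $\chi$ be the unitary character of $\Gamma$ given by the Bloch phases. A grid function is a function $u$ on $\mathbb Z^3$ with $u(p+g)=\chi(g)u(p)$ for $g\in\Gamma$. It is determined by its $n=n_1n_2n_3$ values on an $n_1\times n_2\times n_3$ box. The box is divided into the nodes $\D_i\ne\emptyset$ inside the medium and the nodes $\D_o$ outside. Throughout, $2\pi\bk$ is a nonzero point of the first Brillouin zone, so that $\chi\not\equiv1$.

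Let $S_\ell$ be the unit shift and $\delta_\ell$ the mesh length in direction $\ell$. The discrete single-curl operator is
\[
C=\begin{bmatrix}0&-C_3&C_2\\ C_3&0&-C_1\\ -C_2&C_1&0\end{bmatrix},
\qquad C_\ell=\delta_\ell^{-1}(S_\ell-I).
\]
Call a plane wave $w_1^xw_2^yw_3^z$ \emph{admissible} if it is a grid function. The $S_\ell$ are commuting unitary matrices, so the admissible waves form an orthogonal basis. On the vector amplitude of such a wave, $C$ and $C^{\HH}$ act as the cross products with $v$ and $-\bar v$, where $v_\ell=(w_\ell-1)/\delta_\ell$. Since $\chi\not\equiv1$, we have $v\neq0$. Hence
\begin{equation}\label{eq:ker}
\Nul(C)=\{(C_1\phi,C_2\phi,C_3\phi)\},\qquad
\Nul(C^{\HH})=\{(C_1^{\HH}\phi,C_2^{\HH}\phi,C_3^{\HH}\phi)\},
\end{equation}
where $\phi$ runs over the grid functions. Both spaces have dimension $n$.

Let $\Pi$ be the orthogonal projection onto the vector fields supported in $\D_i$. Its rank is $m=3|\D_i|$. Given permittivities $\varepsilon_i,\varepsilon_o>0$, put $\varepsilon_d=\varepsilon_i\Pi+\varepsilon_o(I-\Pi)$ and $\gamma_*=\sqrt{\varepsilon_i}$. In the unknowns $(\bh-\ii\gamma\Pi\be,\be)$, the discrete Maxwell equations are the eigenvalue problem for
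\[
A_\gamma=\begin{bmatrix}0&-\ii C\\ \ii C^{\HH}&-\gamma(\Pi C+C^{\HH}\Pi)\end{bmatrix},\qquad
B_\gamma=\begin{bmatrix}I&0\\0&\varepsilon_d-\gamma^2\Pi\end{bmatrix}.
\]
This pair is regular for $\gamma\ne\gamma_*$, and all its eigenvalues are real for $\gamma<\gamma_*$.

\subsection{Equivalence with an intersection problem}

We use two standard facts.

\begin{theorem}\label{thm:std}
Let $A$ and $B$ be Hermitian matrices.
\begin{enumerate}
\item[\rm(a)] {\rm(Rellich; see \cite[Chapter~II]{kato}.)} The eigenvalues of $A+tB$ and an orthonormal basis of eigenvectors can be chosen analytic in $t\in\mathbb R$. The slopes of the eigenvalues that share a value at $t_0$ are the eigenvalues of the compression of $B$ to the corresponding eigenspace.
\item[\rm(b)] {\rm(\cite{glr}; see also \cite{mntx}.)} Let $(A,B)$ be regular, and let $g_j(\omega)$ be the analytic eigenvalues of $\omega B-A$. The Jordan blocks at a real eigenvalue $\alpha$ correspond to the $g_j$ that vanish at $\alpha$. If $g_j(\omega)=c(\omega-\alpha)^p+\cdots$ with $c\ne0$, the block has size $p$ and sign characteristic, or type, $\mu=\sign c$.
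\end{enumerate}
\end{theorem}

Define
\[
L_0=\begin{bmatrix}0&C\varepsilon_d^{-1/2}\\ \varepsilon_d^{-1/2}C^{\HH}&0\end{bmatrix},\quad
L_1=-\frac1{\gamma_*}\begin{bmatrix}0&\Pi\\ \Pi&0\end{bmatrix},\quad
W_\gamma=\begin{bmatrix}I&\gamma\Pi\varepsilon_d^{-1/2}\\0&\ii\varepsilon_d^{-1/2}\end{bmatrix}.
\]
Block multiplication gives the identity on which the paper rests:
\begin{equation}\label{eq:key}
W_\gamma^{\HH}(A_\gamma-\omega B_\gamma)W_\gamma=L_0+\gamma\omega L_1-\omega I .
\end{equation}
Let $\lambda_1(t),\dots,\lambda_{6n}(t)$ be the analytic eigenvalues of $L_0+tL_1$. We call them \emph{branches}. They do not depend on $\gamma$. By \eqref{eq:key}, Theorem~\ref{thm:std}(b) applies to $(A_\gamma,B_\gamma)$ with
\begin{equation}\label{eq:g}
g_j(\omega)=\omega-\lambda_j(\gamma\omega)=\omega\,[1-\gamma f_j(\gamma\omega)],\qquad f_j(t):=\lambda_j(t)/t .
\end{equation}
Thus \emph{the nonzero real eigenvalues are the solutions of $f_j(\gamma\omega)=1/\gamma$}. By analytic continuation, the same equations give the nonreal eigenvalues near any real point.

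The eigenvalues of $L_1$ are $\pm1/\gamma_*$, each $m$ times, and otherwise $0$. In particular,
\begin{equation}\label{eq:R}
R:=\gamma_*^{-1}I-L_1\succeq0,\qquad \Nul(R)=\{(-\be,\be):\Pi\be=\be\},
\end{equation}
and at $\gamma=\gamma_*$ the pencil \eqref{eq:key} is $L_0-\gamma_*\omega R$. The branches have three immediate properties.
\begin{enumerate}
\item[(B1)] Since $\rank C=2n$, at $t=0$ there are $2n$ positive, $2n$ negative and $2n$ vanishing branches. We call those of the first two kinds \emph{original}.
\item[(B2)] We have $|\lambda_j'|\le1/\gamma_*$. So if $\lambda_j(0)=0$, then $f_j$ is analytic on $\mathbb R$ and $|f_j|\le1/\gamma_*$. For $\gamma<\gamma_*$, all nonzero eigenvalues therefore lie on original branches.
\item[(B3)] The $f_j(t)$ are the eigenvalues of $L_1+L_0/t$. So at each end of $\mathbb R$, exactly $m$ of them tend to $1/\gamma_*$, and the others have limits $\le0$.
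\end{enumerate}

\section{Eigenstructure of the discrete single-curl operator}

\subsection{Regularity}

\begin{theorem}\label{thm:reg}
Suppose that, for $\ell=1,2,3$, the set $\D_o$ contains a segment $\G_\ell$ of $n_\ell$ consecutive nodes in direction $\ell$. Then $(A_\gamma,B_\gamma)$ is regular for every $\gamma>0$.
\end{theorem}

\begin{proof}
It suffices to show that $L_0-\ii R$ is nonsingular. If $(L_0-\ii R)\bx=0$, then $\bx^{\HH}R\bx=0$, and so $R\bx=L_0\bx=0$. By \eqref{eq:R}, $\bx=(-\be,\be)$, where $\be=(e_1,e_2,e_3)$ vanishes on $\D_o$ and $C\be=C^{\HH}\be=0$.

By \eqref{eq:ker}, $e_\ell=C_\ell\phi$, and $v$ is parallel to $\bar v$ for every wave in $\phi$. Since $\bar v_\ell=-v_\ell/w_\ell$, the multipliers $w_\ell\ne1$ of such a wave have a common value $w$. Grouping the waves by $w$, we obtain
\[
(\delta_1e_1,\delta_2e_2,\delta_3e_3)=\sum_{w\ne1}(X\partial_XF_w,\;Y\partial_YF_w,\;Z\partial_ZF_w)
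\]
at $(X,Y,Z)=(w^x,w^y,w^z)$. Here $F_w$ is a polynomial of degree at most one in each variable, and its monomials are admissible waves.

We may compare coefficients along $\G_\ell$ whenever the frequencies involved have the same $n_\ell$th power. Indeed, there are then at most $n_\ell$ of them, and their Vandermonde matrix has full column rank. The generators of $\Gamma$ show that, for admissible waves,
\begin{equation}\label{eq:tri}
w_1^{n_1}\text{ is fixed},\qquad w_1\text{ determines }w_2^{n_2},\qquad (w_1,w_2)\text{ determines }w_3^{n_3}.
\end{equation}
Choose the origin so that $y=z=0$ on $\G_1$. Let $z=z_2$ on $\G_2$ and $x=x_3$ on $\G_3$.

\emph{On $\G_1$}, the three components of $\be$ show that the coefficient of $X$ in $F_w$ vanishes at $Y=Z=1$, together with its two first derivatives. Hence
\[
F_w=c_wX(Y-1)(Z-1)+Y(a_w+b_wZ)+d_wZ .
\]
If $c_w\ne0$, then $X$, $XY$ and $XZ$ are admissible, so $w^{n_2}=w^{n_3}=1$ by \eqref{eq:tri}.

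\emph{On $\G_2$}, the equation $e_1=0$ therefore gives $c_w(w^{z_2}-1)=0$. The equation $e_2=0$ becomes $\sum_w(a_w+b_ww^{z_2})w^y=0$. These terms come from waves with $w_1=1$, so \eqref{eq:tri} lets us conclude that $a_w=-b_ww^{z_2}$. If $b_w\neq0$, then $Y$ and $YZ$ are both admissible, so $w^{n_3}=1$.

\emph{On $\G_3$}, the equation $e_2=0$ now involves only $n_3$th roots of unity, and it gives $b_w=-c_ww^{x_3}$. If $c_w\ne0$, then $a_w\ne0$, so $X$, $Y$ and $XY$ are all admissible. This forces $\chi^2=\chi$, contrary to $\chi\not\equiv1$. Thus $a_w=b_w=c_w=0$. Finally, $e_3=0$ and \eqref{eq:tri} give $d_w=0$. Hence $\be=0$.
\end{proof}

\begin{remark}
Some hypothesis on $\D_o$ is needed. Take a cubic lattice with $\bk$ along the $x$-axis and a medium that contains the plane $x=0$. A field $(u(x),0,0)$ supported on that plane lies in $\Nul(C)\cap\Nul(C^{\HH})$, so the pair is singular at $\gamma_*$.
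\end{remark}

\subsection{The eigenvalue behavior when $\gamma\to\gamma_*+0$}

Let $\nu$ be the nullity of the compression of $C+C^{\HH}$ to the range of $\Pi$.

\begin{theorem}\label{thm:inf}
Suppose that $(A_{\gamma_*},B_{\gamma_*})$ is regular.
\begin{enumerate}
\item[\rm(a)] Its infinite eigenvalue has $\nu$ Jordan blocks of size two, $m-\nu$ of size one, and no others.
\item[\rm(b)] If all $n_\ell>2$ and $\D_i$ contains a node and its six neighbors, then $\nu\ge1$.
\item[\rm(c)] For $\gamma$ slightly above $\gamma_*$, each block of size two splits into a conjugate pair $\pm\ii c(\gamma-\gamma_*)^{-1/2}+O(1)$ with $c>0$. Its modulus decreases as $\gamma$ grows.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Multiplying \eqref{eq:key} by $\tau=1/(\gamma\omega)$ gives $\tau L_0-R+(\gamma_*^{-1}-\gamma^{-1})I$. The block sizes at infinity are therefore the orders of the zeros at $\tau=0$ of the analytic eigenvalues of $\tau L_0-R$. Exactly $m$ of these eigenvalues vanish there. Let $\kappa(\tau)=a\tau+b\tau^2+\cdots$ be one of them, with unit eigenvector $\bx_0+\tau\bx_1+\cdots$.

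On $\Nul(R)$ the quadratic form of $L_0$ is $-\gamma_*^{-1}\be^{\HH}(C+C^{\HH})\be$. By Theorem~\ref{thm:std}(a), $a=0$ occurs exactly $\nu$ times. In that case, comparing powers of $\tau$ gives
\[
R\bx_0=0,\qquad L_0\bx_0=R\bx_1,\qquad b=\bx_0^{\HH}L_0\bx_1=\bx_1^{\HH}R\bx_1\ge0 .
\]
If $b=0$, then $L_0\bx_0=R\bx_0=0$, contrary to regularity. So $b>0$.

(b) The matrix $C+C^{\HH}$ is the cross product with the commuting central differences $M_\ell=C_\ell-C_\ell^{\HH}$. It therefore annihilates $(M_1\phi,M_2\phi,M_3\phi)$ for every $\phi$. If $\phi$ is the unit vector at the given node, this field is nonzero and supported in $\D_i$.

(c) Write $\kappa=s^2$, where $s=\sqrt b\,\tau+\cdots$ is a real analytic local coordinate. The eigenvalues are given by $s=\pm\ii\rho$, with $\rho=(\gamma_*^{-1}-\gamma^{-1})^{1/2}$. Hence $\rho\omega=\rho/(\gamma\tau)$ is analytic in $\rho$ and equals $\mp\ii\sqrt b/\gamma_*$ at $\rho=0$. Both claims follow.
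\end{proof}

\subsection{Behavior of real eigenvalues}

We first identify collisions with maxima of the functions $f_j$.

\begin{theorem}\label{thm:col}
Let $\gamma_0>0$, $\alpha\in\mathbb R$ and $t_0=\gamma_0\alpha$.
\begin{enumerate}
\item[\rm(a)] Suppose that $f_j$ has a strict local maximum $1/\gamma_0$ at $t_0$. Then $\gamma_0>\gamma_*$, and complex conjugate eigenvalues collide at $\alpha$ as $\gamma\uparrow\gamma_0$. Exactly two real eigenvalues emerge from this collision, one moving left and one moving right. If $\alpha\ne0$, the one farther from the origin has $\mu=1$ and the other has $\mu=-1$.
\item[\rm(b)] Conversely, suppose that a conjugate pair collides at $\alpha$ as $\gamma\uparrow\gamma_0$. Suppose that the collision is nondegenerate, meaning that no Jordan block at $\alpha$ has size greater than two. Then it is of the kind in {\rm(a)} and forms a $2\times2$ block.
\end{enumerate}
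\end{theorem}

\begin{proof}
In (b), some $f_j$ is analytic at $t_0$ with value $1/\gamma_0$ and carries the nonreal eigenvalues along a sequence $\gamma\uparrow\gamma_0$. It is not constant, because $\gamma_0>\gamma_*$ and the pair is regular there. So in both parts we can write $f_j=1/\gamma_0+cs^p$, with $c\ne0$ and a real analytic local coordinate $s=(t-t_0)+\cdots$. The equation $f_j(t)=1/\gamma$ becomes
\[
cs^p=1/\gamma-1/\gamma_0 .
\]

In (a), $p$ is even and $c<0$. For $\gamma<\gamma_0$ all roots are nonreal, which forces $\gamma_0>\gamma_*$. For $\gamma>\gamma_0$ exactly two are real. They leave $s=0$ in opposite directions with infinite initial speed, so the eigenvalues $\omega=t/\gamma$ leave $\alpha$ in the same way. By \eqref{eq:g}, a simple root $t\neq0$ has type
\begin{equation}\label{eq:type}
\mu=-\sign\bigl(tf_j'(t)\bigr),
\end{equation}
which gives the stated signs.

In (b), the block has size $p$ if $\alpha\ne0$ and $p+1$ if $\alpha=0$, so $p\le2$. Nonreal roots for $\gamma<\gamma_0$ then require $p=2$ and $c<0$.
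\end{proof}

Let $P_0$ and $Q_0$ be orthonormal bases of $\Nul(C^{\HH})$ and $\Nul(C)$. As in \cite{liang}, put
\[
U_2=P_0^{\HH}\Pi Q_0,\qquad r=\rank U_2 .
\]

\begin{lemma}\label{lem:slope}
Exactly $r$ branches pass through the origin with positive slope. Number them $1,\dots,r$ and write their slopes as $f_j(0)=1/\gamma_j$, with $\gamma_1\le\dots\le\gamma_r$. Then $\gamma_j\ge\gamma_*$, and the inequality is strict if $(A_{\gamma_*},B_{\gamma_*})$ is regular. If all $n_\ell>2$, then $r\ge1$.
\end{lemma}

\begin{proof}
The compression of $L_1$ to $\Nul(L_0)=\Nul(C^{\HH})\oplus\varepsilon_d^{1/2}\Nul(C)$ is
\[
-\begin{bmatrix}0&V\\V^{\HH}&0\end{bmatrix},\qquad V=U_2(Q_0^{\HH}\varepsilon_dQ_0)^{-1/2}.
\]
So the positive slopes are the $r$ nonzero singular values of $V$. By \eqref{eq:R} they are at most $1/\gamma_*$, and equality gives a common null vector of $L_0$ and $R$.

By \eqref{eq:ker}, $r$ is the rank of $\sum_\ell C_\ell I^{(i)}C_\ell$, where $I^{(i)}$ is the diagonal indicator matrix of $\D_i$. If $n_\ell>2$, then $S_\ell$ and $S_\ell^2$ have zero diagonal. The trace of the sum is then $|\D_i|\sum_\ell\delta_\ell^{-2}\ne0$.
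\end{proof}

For $\gamma>\gamma_*$, let $N_+(\gamma)$ be the sum of the types $\mu$ over all Jordan blocks of odd size with a positive eigenvalue. Define $N_-(\gamma)$ in the same way for negative eigenvalues. These are the ordinary counts whenever the eigenvalues concerned are semisimple and of positive type.

For $j\le r$ and $\gamma>\gamma_j$, let $J_j(\gamma)$ be the largest interval containing $0$ on which $f_j\ge1/\gamma$. If it is a bounded interval $[t_-,t_+]$, then $t_-/\gamma<0<t_+/\gamma$ are eigenvalues. We call them a \emph{new pair}, since by (B2) their branch carries no nonzero eigenvalue for $\gamma<\gamma_*$.

\begin{theorem}\label{thm:main}
Suppose that $\bk\ne0$ and all $n_\ell>2$, so that $r=\rank U_2\ge1$.
\begin{enumerate}
\item[\rm(a)] For every $\gamma>\gamma_*$ other than $\gamma_1,\dots,\gamma_r$,
\[
N_+(\gamma)=N_-(\gamma)=2n-3|\D_i|+\#\{j:\gamma_j<\gamma\}.
\]
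\item[\rm(b)] There are at most $r$ new pairs. Both members of a new pair have Jordan blocks of odd size with $\mu=1$. Each is initiated by complex conjugate eigenvalues: followed along the real axis as $\gamma$ decreases, it reaches a collision as in Theorem~\ref{thm:col}{\rm(a)}.
\item[\rm(c)] There are exactly $r$ new pairs for every $\gamma>\gamma_r$ if either
\begin{enumerate}
\item[\rm(i)] $3|\D_i|\le2n$ and $\lambda_1,\dots,\lambda_r$ meet no original branch, or
\item[\rm(ii)] $(A_{\gamma_*},B_{\gamma_*})$ is regular and no two nodes of $\D_i$ are neighbors.
\end{enumerate}
\item[\rm(d)] If $\gamma_j>\gamma_*$, then $\lambda_j$ carries arbitrarily small positive eigenvalues for suitable $\gamma$ arbitrarily close to $\gamma_j$. They lie below all positive eigenvalues on the original branches.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Move from $0$ to infinity along either half-axis, and count the indices $j$ with $f_j(t)>1/\gamma$. By \eqref{eq:g}, this count drops by one at an odd block with $\mu=1$ and rises by one at an odd block with $\mu=-1$. Passing an even block leaves it unchanged. Near $0$ it equals $2n+\#\{j:\gamma_j<\gamma\}$, by (B1) and Lemma~\ref{lem:slope}. Near infinity it equals $m$, by (B3). The difference is $N_\pm(\gamma)$.

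(b) Each of the $r$ branches gives at most one pair. If $J_j(\gamma)=[t_-,t_+]$, then $f_j$ is analytic and nonconstant. So $f_j-1/\gamma$ is positive just inside each endpoint and negative just outside. By \eqref{eq:g}, $g_j$ changes from negative to positive at both eigenvalues. Both blocks are therefore odd, with $\mu=1$.

Now move $t$ inward from either endpoint to the first local maximum of $f_j$. One exists because $f_j(t_-)=f_j(t_+)<f_j(0)$. Along the way, $\lambda_j(t)$ is a real eigenvalue for the strictly decreasing parameter $1/f_j(t)$. At the maximum, Theorem~\ref{thm:col}(a) applies. The two members come from the same collision when $f_j$ has only one local maximum in the interval.

(c) If $J_j(\gamma)$ is unbounded, then $f_j\to1/\gamma_*$ at one end of $\mathbb R$, by (B3). In case (i), the $2n$ functions $f_k$ that start from $+\infty$ on that half-axis stay above $f_j$. They too tend to $1/\gamma_*$, so $m\ge2n+1$, a contradiction. In case (ii), $\Pi(C+C^{\HH})\Pi=0$, so $\nu=m$. Since $b>0$ in the proof of Theorem~\ref{thm:inf}, every $f_k$ that tends to $1/\gamma_*$ does so from above. This contradicts (B2).

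(d) For small $t>0$, the number $tf_j(t)>0$ is an eigenvalue for $\gamma=1/f_j(t)$. As $t\to0$, it tends to $0$ and $\gamma\to\gamma_j$. Let $\sigma$ be the least positive eigenvalue of $L_0$. By (B2), a real eigenvalue on an original branch satisfies $|\omega|\ge\sigma-\gamma|\omega|/\gamma_*$, that is, $|\omega|\ge\sigma/(1+\gamma/\gamma_*)$.
\end{proof}

Condition (i) reflects the situation reported in \cite[Section~4]{liang}, where the new eigenvalues stay apart from the original ones. Condition (ii) shows that the bound $r$ is attained. By Theorem~\ref{thm:reg} it holds, for example, when $\D_i$ is a single node.

\begin{remark}\label{rk:sign}
In \cite[Theorem~3.8]{liang} the new positive eigenvalue is given the type $\mu=-1$. After a collision at $\alpha<0$, the eigenvalue moving right does start with this type, by Theorem~\ref{thm:col}(a). However, its type changes at the origin. A real eigenvalue can reach or leave $0$ only on a branch $j\le r$, at $\gamma=\gamma_j$. If $\gamma_j>\gamma_*$, then $f_j$ is nonconstant, so $tf_j'(t)$ has the sign of $f_j(t)-f_j(0)$ for small $t\ne0$. Now \eqref{eq:type} gives $\mu=\sign(\gamma-\gamma_j)$. Thus the eigenvalue arrives with $\mu=-1$ and leaves with $\mu=1$.
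\end{remark}

\section{An example}\label{sec:ex}

We show that the signs in Theorem~\ref{thm:main}(a) are needed, and so is some condition in Theorem~\ref{thm:main}(c). Take the cubic lattice with $n_\ell=5$, $\delta_\ell=1$, $\varepsilon_i=1$ and $\D_o=\emptyset$. Choose $\bk$ so that the admissible waves are those with $(w_1^5,w_2^5,w_3^5)=(-1,\ii,1)$. The hypotheses $\bk\ne0$ and $n_\ell>4$ of \cite[Theorem~3.8]{liang} hold. The numbers $1,w_1,w_2$ are always distinct, so $v$ is never parallel to $\bar v$. By the start of the proof of Theorem~\ref{thm:reg}, the pair is regular at $\gamma_*=1$.

The problem splits over the $125$ waves. For each wave, the branches are plus and minus the singular values of the $3\times3$ matrix $T(t)=(v\times{})-tI$. Its determinant is $-t(t^2+q)$, where $q=\sum_\ell(w_\ell-1)^2$.

\emph{The unsigned count can decrease.} Write $w_2=\ii\zeta$ with $\zeta^5=1$, and let $K$ be the fifth cyclotomic field. Then $q-\bar q\in K-2\ii(\zeta+\bar\zeta)$. Since $\ii\notin K$ and $\zeta+\bar\zeta\neq0$, the number $q$ is not real. For real $t$, every singular value of $T(t)$ is therefore at least
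\[
\frac{|t|\,|t^2+q|}{(\|v\|_2+|t|)^2}\ge c|t|,
\]
for some $c>0$ common to all the waves. So there is no nonzero real eigenvalue when $\gamma>1/c$. Yet $N_\pm(\gamma)=-125$ just above $\gamma_*$. Hence the number of positive eigenvalues falls from at least $125$ to $0$.

\emph{A complex pair need not return to the real axis.} For the wave $(w_1,w_2,w_3)=(-1,\ii,1)$ and real $t$, expansion gives
\[
\det\bigl(\omega^2I-T(t)^{\HH}T(t)\bigr)=4t^2(u+4)-u(u+6)^2,\qquad u=t^2-\omega^2 .
\]
Setting $t=\gamma\omega$ in this polynomial, we find that the four nontrivial eigenvalues satisfy
\[
1-\frac1{\gamma^2}=\frac{4(u+4)}{(u+6)^2},\qquad u=(\gamma^2-1)\omega^2 .
\]
The right side of the first equation increases from $0$ to $1/2$ on $[-4,-2]$. It then decreases to $0$, taking the value $4/9$ at $u=0$. The root that starts at $u=-4$ gives the conjugate pair born at infinity. This root is negative for $\gamma^2\le2$ and nonreal afterwards, so the pair never becomes real. The other root gives two real eigenvalues that come in from infinity, meet at the origin when $\gamma^2=9/5$, and leave the real axis. Thus this value $\gamma_j$ creates no new pair.

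\section{Conclusions}

The identity \eqref{eq:key} reduces the dependence on the chirality to the rotation of a line across fixed curves. Their expansions at infinity give the Jordan structure at $\gamma_*$, their tangencies with the line give the collisions, and their slopes at the origin count the new states. The proof also locates the parameters $\gamma_j$ at which eigenvalues pass through the origin. They are the reciprocals of the nonzero singular values of $U_2(Q_0^{\HH}\varepsilon_dQ_0)^{-1/2}$, so they can be found without solving an indefinite eigenvalue problem.

{\small
\begin{thebibliography}{99}
\bibitem{bv} P.~Binding and H.~Volkmer, \emph{Eigencurves for two-parameter Sturm--Liouville equations}, SIAM Rev., 38 (1996), pp.~27--48.
\bibitem{chern} R.-L.~Chern, H.-E.~Hsieh, T.-M.~Huang, W.-W.~Lin, and W.~Wang, \emph{Singular value decompositions for single-curl operators in three-dimensional Maxwell's equations for complex media}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~203--224.
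\bibitem{glr} I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Spectral analysis of selfadjoint matrix polynomials}, Ann. of Math., 112 (1980), pp.~33--71.
\bibitem{huang19} T.-M.~Huang, T.~Li, R.-L.~Chern, and W.-W.~Lin, \emph{Electromagnetic field behavior of 3D Maxwell's equations for chiral media}, J. Comput. Phys., 379 (2019), pp.~118--131.
\bibitem{huang18} T.-M.~Huang, T.~Li, W.-D.~Li, J.-W.~Lin, W.-W.~Lin, and H.~Tian, \emph{Eigenvalue problems of discrete curl operators on various lattices for simulating three dimensional photonic crystals}, arXiv:1806.10284, 2018.
\bibitem{kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.
\bibitem{km} R.~Koll\'ar and P.~D.~Miller, \emph{Graphical Krein signature theory and Evans--Krein functions}, SIAM Rev., 56 (2014), pp.~73--123.
\bibitem{liang} X.~Liang, Z.-C.~Guo, T.-M.~Huang, T.~Li, and W.-W.~Lin, \emph{Bifurcation analysis of the eigenstructure of the discrete single-curl operator in three-dimensional Maxwell's equations with Pasteur media}, IMA J. Numer. Anal., 42 (2022); arXiv:2012.00479.
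\bibitem{mntx} V.~Mehrmann, V.~Noferini, F.~Tisseur, and H.~Xu, \emph{On the sign characteristics of Hermitian matrix polynomials}, Linear Algebra Appl., 511 (2016), pp.~328--364.
\bibitem{nn} Y.~Nakatsukasa and V.~Noferini, \emph{Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems}, Linear Algebra Appl., 578 (2019), pp.~272--296.
\bibitem{yee} K.~S.~Yee, \emph{Numerical solution of initial boundary value problems involving Maxwell's equations in isotropic media}, IEEE Trans. Antennas Propag., 14 (1966), pp.~302--307.
\end{thebibliography}
}
\end{document}
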